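# Quantum Non-Linear Regression and Bandit Optimization at the Fourth Root

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose the best of $N$ candidates from random data, which is the common core of non-linear regression and stochastic black-box optimization. Given a quantum sampling oracle for the data, existing algorithms find an $\epsilon$-optimal candidate with $\tilde O(\sqrt N/\epsilon)$ queries, or with the classical $\tilde O(1/\epsilon^2)$. We prove that the optimal number of queries is
$$\tilde\Theta\big(\min\{N^{1/4}/\epsilon,\ 1/\epsilon^2\}\big).$$
The upper bound comes from a new quantum walk, Q-DAW, in which all candidates share one coherent data set. It also finds the largest of $N$ arbitrary, possibly non-commuting, expectation values. The lower bound comes from a damped hybrid argument and holds even for well-specified regression. As consequences, we determine up to logarithmic factors the query complexity of regression over a finite class and of Lipschitz stochastic optimization, and the minimax regret of quantum bandits with grouped observations.

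## 1 Introduction

Fitting a non-linear model, tuning hyperparameters and optimizing a simulator share one basic task. There are $N$ candidates, each has a score that depends on a random data point, and the learner wants a candidate with nearly the largest expected score. A continuous problem takes this form once its domain is replaced by a finite cover.

In virtual drug screening, for example, a simulator generates a random conformation of a target protein, and every compound in a library can be scored against it. When generating conformations is the expensive step, the cost is the number of simulator calls. Classically, $\Theta(\log N/\epsilon^2)$ calls are needed to find an $\epsilon$-optimal compound.

A quantum sampling oracle reduces the cost of estimating one mean from $1/\epsilon^2$ to $1/\epsilon$ (Montanaro 2015). This underlies the polylogarithmic regret of quantum bandit algorithms (Wan et al. 2023). Siam, Guan and Liu (2025) extend that program to non-linear rewards. Their algorithm starts from a *quantum non-linear regression oracle*, whose error after $T$ queries decays like $1/T$ instead of $1/\sqrt T$. They argue that such an oracle exists under geometric conditions on the loss, and they leave the design of a concrete algorithm open.

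The obstacle for a general class is that classical samples can be reused for every candidate, whereas quantum mean estimation spends its queries on one. Two remedies are known: search over the candidates in superposition, or estimate all $N$ means together. Both cost $\tilde O(\sqrt N/\epsilon)$. The first is optimal when candidates have separate samplers, and the second is optimal when all means are required to high precision. So is $\sqrt N/\epsilon$ the price of a quadratic speed-up in non-linear learning?

It is not. We give the Quantum Data-Augmentation Walk (Q-DAW), which pays only the fourth root of $N$, and we prove that this is optimal.

| Method | Queries, up to logarithmic factors |
|---|---|
| Classical sampling | $1/\epsilon^2$ |
| Quantum search with mean estimation | $\sqrt N/\epsilon$ |
| Quantum estimation of all means | $\sqrt N/\epsilon$ |
| **This paper, upper and lower bound** | $\min\{N^{1/4}/\epsilon,\ 1/\epsilon^2\}$ |

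**Contributions.**

(1) Q-DAW finds an $\epsilon$-optimal candidate with $\tilde O(N^{1/4}/\epsilon)$ queries. The candidates may be arbitrary bounded observables, and the bound does not depend on the dimension of the data.

(2) We prove a matching lower bound. In the worst case, a polynomial quantum advantage persists until $N\approx\epsilon^{-4}$ and then disappears. Earlier algorithms lose their advantage at $N\approx\epsilon^{-2}$.

(3) We derive optimal rates for regression, for Lipschitz stochastic optimization, and for bandits in which one query reveals a group of rewards. With $K$ groups of $M$ actions, the minimax regret is $\tilde\Theta(\min\{KM^{1/4},\sqrt{KT}\})$.

**Technical Novelties.**

(1) Q-DAW stores a data set tilted toward about $k$ random candidates, at a set-up cost of $\sqrt k/\epsilon$. Checking a candidate's coefficient against the stored data needs no queries, so all $N$ checks can be merged for free. Only the check on the data needs the oracle, and every candidate shares it. A good candidate makes the checks inconsistent, which $\sqrt{N/k}/\epsilon$ further queries detect. The two costs balance at $k\approx\sqrt N$.

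(2) Every sample carries information about every candidate, so the usual hybrid argument gives only $\Omega(1/\epsilon)$. We insert a weak damping on the part of the state that isolates one candidate. This barely changes the computation, but it forces the evidence about that candidate to be sub-Gaussian, which permits a change of measure.

## 2 Related Work

**Classical Optimization.** Empirical risk minimization attains the classical rate by Hoeffding's inequality and a union bound. Bandits in which one action reveals other rewards were studied by Mannor and Shamir (2011). The Markov chain behind our walk alternates between parameters and data, as in data augmentation (Tanner and Wong 1987).

**Quantum Optimization.** Minimum finding (Dürr and Høyer 1996) combined with amplitude estimation (Brassard et al. 2002) gives $\tilde O(\sqrt N/\epsilon)$. This is optimal for separate samplers queried in superposition (Wang et al. 2021; see also Bae 2026). Gradient estimation (Jordan 2005; Gilyén, Arunachalam and Wiebe 2019) yields all $N$ means at the same cost (Cornelissen, Hamoudi and Jerbi 2022; Huggins et al. 2022). Our set-up step adapts that technique.

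With copies of the state alone, $\tilde O(1/\epsilon^2)$ suffice even for non-commuting observables (Harrow, Lin and Montanaro 2017; Bădescu and O'Donnell 2021). That part of our upper bound is known. For noiseless classification, Salmon, Strelchuk and Gur (2024) obtain a quadratic speed-up from the data-generating circuit. Quantum regret is known up to logarithmic factors for multi-armed and linear bandits (Liu, Li and Lui 2026a, 2026b).

**Quantum Walks and Lower Bounds.** Trading set-up cost against update cost goes back to Ambainis (2007), Szegedy (2004) and Magniez et al. (2011). We use the resistance viewpoint of Belovs (2013). The closest precedent for our exponent is $k$-distinctness. Belovs (2012) hides a partial solution among stored decoys, and the complexity on $n$ inputs approaches $n^{3/4}$ as $k$ grows (Bun, Kothari and Thaler 2018). Our lower bound builds on the hybrid argument of Bennett et al. (1997) and the recording technique of Zhandry (2019).

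## 3 Preliminaries

### 3.1 Problem Statement

A unitary $\mathcal O$ on a finite-dimensional register prepares an unknown state $|\Psi\rangle=\mathcal O|0\rangle$. The learner knows Hermitian operators $h_1,\dots,h_N$ on this register, with $N\ge2$. Put $\mu_i=\langle\Psi|h_i|\Psi\rangle$ and $\mu^*=\max_i\mu_i$. The *selection problem* asks for an index $i$ with $\mu_i\ge\mu^*-\epsilon$.

We write $\|\cdot\|$ for Euclidean and operator norms. Tildes hide powers of the logarithms of the problem parameters, and never hide the dimension of the register.

### 3.2 Quantum Computation

**Quantum Sampling Oracle.** A *query* is one use of $\mathcal O$, its inverse, or a controlled version of either. As in Siam, Guan and Liu (2025), $\mathcal O$ is a sampling oracle for a distribution $P$ on a finite set $\Omega$ if
$$\mathcal O|0\rangle=\sum_{\omega\in\Omega}\sqrt{P(\omega)}\,|\omega\rangle|\psi_\omega\rangle \tag{1}$$
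for some unit vectors $|\psi_\omega\rangle$. An algorithm must work for every choice of these vectors, with a query bound independent of their dimension. A score $h_i:\Omega\to[0,1]$ acts as a diagonal operator, and then $\mu_i=\mathbb E_P h_i$.

**Quantum Subroutines.** We use two known results.

**Lemma 1 (Phase oracle; Low and Chuang 2019; Gilyén et al. 2019).** *Let $G_s$ be known Hermitian operators of norm at most $1$, indexed by the basis states of a control register. For $D\ge1$, the map $|s\rangle\mapsto e^{\mathrm iD\langle\Psi|G_s|\Psi\rangle}|s\rangle$ can be implemented to error $\zeta$ with $O(D+\log(1/\zeta))$ queries.*

This is Hamiltonian simulation of the block-encoding $\mathcal O^\dagger U_s\mathcal O$, where $U_s$ is a unitary dilation of $G_s$.

**Lemma 2 (Energy test; Nagaj, Wocjan and Zhang 2009).** *Let $V$ be a unitary that uses one query, let $R$ be a known projector, and put $H=(\langle0|\otimes I)V^\dagger RV(|0\rangle\otimes I)$. For $n\ge1$, there is a measurement with $O(n)$ queries that reports "low" on a unit vector $v$ with probability $\langle v,p(H)v\rangle$. Here $0\le p\le1$, $p\ge0.99$ on $[0,1/(4n^2)]$, and $p\le0.01$ on $[1/n^2,1]$.*

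This is phase estimation on a product of two reflections.

### 3.3 Assumptions

**Assumption 3 (Bounded scores).** $0\preceq h_i\preceq I$ for every $i$.

We assume nothing about convexity, gaps or correlations. Only queries are counted, and operations that do not involve the oracle are free.

## 4 Q-DAW Algorithm

Q-DAW is built on a one-sided test. Fix $\eta\in(0,1/2]$ and an integer $\Lambda\ge C_0\ln(N/\eta)$, where $C_0$ is a large absolute constant. The test receives at most $N$ Hermitian operators with $\|h_i\|\le1$ and the promise that all $\mu_i\le0$. It should answer YES if some $\mu_i\ge-\eta$, and NO if all $\mu_i\le-\Lambda\eta$. Its parameters are
$$\rho=\frac1{\Lambda\sqrt N},\quad m=\big\lfloor(100\Lambda N^{1/4}\eta)^{-1/2}\big\rfloor,\quad\alpha=m\eta,\quad r=\lceil\alpha^{-2}\rceil,\quad n=\Big\lceil\frac{\Lambda N^{1/4}}\eta\Big\rceil. \tag{2}$$

> **Algorithm 1: Test**
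>
> 1. If $1/\eta\le\Lambda^2N^{1/4}$, return the answer of the copy test in Appendix B.2.
> 2. Prepare the level state (3) twice. Keep the set $J$ of indices that survive both preparations.
> 3. Measure the first copy to obtain $\theta^0$.
> 4. Controlled on the levels $\theta$ in the second copy, prepare $r$ data registers approximately in the state $|\Psi_\theta\rangle$ of (4).
> 5. Apply Lemma 2 to the operator $H$ of (7), with parameter $n$.
>
> **Output:** NO if the outcome is "low", and YES otherwise.

In Step 2, each candidate receives a *level* $\theta_i\in\{0,\dots,m\}$. Put $\pi(0)=1$ and $\pi(t)=\rho/m$ for $t\ge1$. The target state is the product of the states
$$|\nu_i\rangle=\sum_t\sqrt{\nu_i(t)}\,|t\rangle,\qquad \nu_i(t)\propto\pi(t)e^{r\alpha t\mu_i}. \tag{3}$$
The preparation may fail for a few candidates, which are discarded. For $\theta\in\{0,\dots,m\}^J$, we write $\pi(\theta)$ and $\nu(\theta)$ for the products over $J$.

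Steps 3 and 4 tilt the data. Fix a smooth, compactly supported function $\operatorname{cl}:\mathbb R\to[-\frac12,\frac12]$ that equals the identity on $[-\frac14,\frac14]$. Define
$$Y_\theta=\alpha\sum_{i\in J}(\theta_i-\theta_i^0)h_i,\quad L_\theta=I+\operatorname{cl}(Y_\theta),\quad Z_\theta=\langle\Psi|L_\theta|\Psi\rangle,\quad|\Psi_\theta\rangle=\frac{L_\theta^{1/2}|\Psi\rangle}{\sqrt{Z_\theta}}. \tag{4}$$
Subtracting the independent sample $\theta^0$ makes the coefficients symmetric. They therefore cancel even when the scores are strongly correlated.

Step 5 combines two kinds of checks. The first kind uses only the known operators $w_\theta=\pi(\theta)L_\theta^{\otimes r}$. Call $\{\theta,\theta'\}$ an *$i$-edge* if $\theta'$ is obtained by raising $\theta_i$ by one. Within the two blocks $\theta,\theta'$, let $A_{\theta\theta'}$ project onto the orthogonal complement of the subspace of vectors
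$$|\theta\rangle\otimes w_\theta^{1/2}u+|\theta'\rangle\otimes w_{\theta'}^{1/2}u,$$
where $u$ ranges over the data space. Set
$$A_i=\sum_{i\text{-edges}}A_{\theta\theta'}+\sum_{\theta:\,\theta_i=m}|\theta\rangle\langle\theta|\otimes I,\qquad A=\sum_{i\in J}A_i. \tag{5}$$
The second sum in $A_i$ penalizes the top level.

The second kind checks a random data register $j$:
$$B=\frac1r\sum_{j=1}^r\sum_\theta|\theta\rangle\langle\theta|\otimes\Big[(2L_\theta)^{-1/2}\big(I-|\Psi\rangle\langle\Psi|\big)(2L_\theta)^{-1/2}\Big]_j. \tag{6}$$
The operator tested in Step 5 is
$$H=\tfrac12\big(A(I+A)^{-1}+B\big). \tag{7}$$
Averaging the $A_i$ would dilute each of them by a factor $N$. In contrast, $A(I+A)^{-1}$ has norm at most one and still dominates every $A_i/3$.

The outer algorithm keeps the promise of the test valid by lowering an upper bound $U$ in small steps.

> **Algorithm 2: Q-DAW**
>
> **Input:** accuracy $\epsilon$ and failure probability $\delta$. Put $\epsilon'=\epsilon/\lceil\log_2N\rceil$ and $\Lambda=\lceil C\ln(N/\epsilon)\rceil$ for a large constant $C$.
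>
> 1. Split the remaining candidates into two halves. For each half, set $U=\Delta=1$ and perform Step 2.
> 2. While $\Delta>\epsilon'$, take a majority vote of Test on the operators $h_i-UI$ of this half, with $\eta=\Delta/(2\Lambda)$. On NO, decrease $U$ by $\eta$. On YES, halve $\Delta$.
> 3. Keep the half with the larger final $U$. If it has more than one candidate, return to Step 1.
>
> **Output:** the remaining candidate and its final $U$.

## 5 Theoretical Analysis

We first determine the query complexity of selection, then apply it to regression and regret. Appendix B contains the full proofs.

### 5.1 Query Complexity Analysis

**Lemma 4 (Correctness of Test).** *Under its promise, Algorithm 1 uses $O(\min\{\Lambda^2N^{1/4}/\eta,\ 1/\eta^2\})$ queries. It is correct with probability at least $0.9$ on both YES and NO instances.*

**Theorem 5 (Upper bound).** *Suppose Assumption 3 holds, and let $\epsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, Q-DAW returns $i$ and $U$ with $\mu_i\ge\mu^*-\epsilon$ and $|U-\mu^*|\le\epsilon$. It uses*
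$$\tilde O\big(\min\{N^{1/4}/\epsilon,\ 1/\epsilon^2\}\big)$$
*queries.*

**Proof Sketch.** The vector $\sum_\theta|\theta\rangle\otimes w_\theta^{1/2}|\Psi\rangle^{\otimes r}$ passes every check except the top-level penalty. Restricted to typical $\theta$ and normalized, it is close to the prepared state. On a NO instance the top levels have negligible weight, so its energy is negligible. On a YES instance, the good candidate's levels form a path of resistance $O(m^2/\rho)$ from level $0$ to the penalty. This forces energy $\Omega(\rho/(m^2r))=\Omega(\rho\eta^2)$, which Step 5 detects.

For the lower bound, let $P_i$ be the distribution on $\{\pm1\}^N$ with independent coordinates, where coordinate $i$ has mean $\beta$ and the others have mean zero.

**Theorem 6 (Lower bound).** *There is an absolute constant $c>0$ such that the following holds for $N\ge100$ and $0<\beta\le c$. An algorithm that identifies $i$ with probability at least $2/3$, given any sampling oracle for $P_i$, needs at least*
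$$c\min\left\{\frac{N^{1/4}}{\beta\sqrt{\ln(1/\beta)}},\ \frac1{\beta^2\ln(1/\beta)}\right\}$$
*queries.*

**Remark 7.** Taking $h_j(\omega)=(1+\omega_j)/2$ and $\beta=4\epsilon$ shows that Theorem 5 is optimal up to logarithmic factors. Independent Bernoulli scores are thus as hard as arbitrary observables.

### 5.2 Quantum Non-Linear Regression Oracle

**Corollary 8 (Regression).** *Let $N\ge100$ and let $\epsilon$ be sufficiently small. Suppose labeled examples $(x,y)$ with $|y|\le1$ come from a sampling oracle, and let $\mathcal F$ contain $N$ functions with values in $[-1,1]$.*

*(1) Minimizing $\mathbb E(f(x)-y)^2$ over $\mathcal F$ to within $\epsilon$ has worst-case query complexity $\tilde\Theta(\min\{N^{1/4}/\epsilon,1/\epsilon^2\})$.*

*(2) The same lower bound holds for estimating $\mathbb E[y\mid x]$ to $L_2$ error $\epsilon$, even if this function belongs to $\mathcal F$ and the law of $x$ is known.*

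**Remark 9.** Part (2) rules out a general regression error of $\operatorname{polylog}(NT)/T$ after $T$ queries. It concerns inputs supplied by the oracle (1). It does not cover a learner that prepares the inputs itself and queries their labels in superposition, as in the construction of Siam, Guan and Liu (2025).

**Corollary 10 (Lipschitz optimization).** *Fix $d$. Let $F:[0,1]^d\times\Omega\to[0,1]$ be known, and suppose $f(x)=\mathbb E_PF(x,\omega)$ is $1$-Lipschitz in the sup norm. Given a sampling oracle for $P$, finding an $\epsilon$-maximizer of $f$ has worst-case query complexity $\tilde\Theta(\epsilon^{-\min\{1+d/4,\,2\}})$.*

A polynomial improvement on the classical rate $\epsilon^{-2}$ therefore exists exactly when $d\le3$.

### 5.3 Regret Analysis

Consider $K$ groups of $M$ actions with rewards in $[0,1]$. Each group has a sampling oracle for the joint law of its $M$ rewards. In each of $T$ rounds, the learner classically chooses an action and may make one query to the oracle of its group. Quantum memory is allowed. Regret is the sum of the gaps between the best mean reward and the mean rewards of the chosen actions.

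**Theorem 11 (Minimax regret).** *For $KM\ge200$ and $T\ge K$, the minimax expected regret is*
$$\tilde\Theta\big(\min\{KM^{1/4},\ \sqrt{KT}\}\big).$$

**Remark 12.** The case $M=1$ is the multi-armed model of Wan et al. (2023). The case $K=1$ is full information, where $N$ actions give regret $\tilde\Theta(\min\{N^{1/4},\sqrt T\})$. Estimating all means in each group would give $K\sqrt M$ in place of $KM^{1/4}$.

## 6 Conclusion

Selecting the best of $N$ candidates from a shared quantum data source costs $\tilde\Theta(\min\{N^{1/4}/\epsilon,1/\epsilon^2\})$ queries. At high precision this is polynomially cheaper than estimating every candidate or searching over separate estimators. Our results concern queries. We have not optimized gate counts or logarithmic factors, and we report no experiments. Sharper rates for structured classes remain open, including losses that are Lipschitz for every individual sample.

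## Appendix A: Auxiliary Lemmas

In the analysis of Algorithm 1, put $\zeta=e^{-\Lambda/4}$. The symbol $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in all other parameters. Since $\Lambda\ge C_0\ln(N/\eta)$, the product of $\zeta$ with any fixed polynomial in $N$, $1/\eta$ and $\Lambda$ is $o(1)$. We may assume $\Lambda\ge100$.

If Step 1 does not return, then (2) gives $m\ge1$ and
$$\alpha mN^{1/4}\le\frac1{100\Lambda},\qquad1\le r\alpha^2\le2,\qquad\frac1\eta\le r\alpha m\le\frac2\eta,\qquad\Lambda^2\sqrt N\le r=O\Big(\frac{\Lambda N^{1/4}}\eta\Big). \tag{8}$$

**Lemma 13 (Merging checks).** *If $S=\sum_iS_i$ with all $S_i\succeq0$, then for every $i$,*
$$\frac{S_i}{1+\|S_i\|}\preceq S(I+S)^{-1}\preceq S.$$

*Proof.* Inversion reverses the operator order, so $I-(I+S)^{-1}\succeq I-(I+S_i)^{-1}$. Both claims now follow from scalar inequalities for $x/(1+x)$. ∎

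**Lemma 14 (Clipping).** *Put $b=1/(100\Lambda)$. Let $\xi_i$ be independent symmetric random variables with $|\xi_i|\le b$ and $\sum_i\mathbb E\xi_i^2\le b^2$. Let $Y=Y_0+\sum_i\xi_ih_i$ for fixed Hermitian operators with $\|Y_0\|\le b$ and $\|h_i\|\le1$. Then*
$$\mathbb E\,\big|\langle\Psi|\operatorname{cl}(Y)-Y|\Psi\rangle\big|\le e^{-\Lambda}.$$
*Moreover, $\|\operatorname{cl}(X)-\operatorname{cl}(X')\|\le C_1\|X-X'\|$ for all Hermitian $X,X'$, where $C_1$ is an absolute constant.*

*Proof.* For every real $y$ we have $|\operatorname{cl}(y)-y|\le(4y)^{2\Lambda}$. Expand $Y^{2\Lambda}$ into words. Every monomial in the $\xi_i$ has non-negative expectation, so
$$\|\mathbb EY^{2\Lambda}\|\le\mathbb E\Big(b+\sum_i\xi_i\Big)^{2\Lambda}\le(2\Lambda)!\,b^{2\Lambda}\cosh(1)\prod_i\mathbb E\cosh(\xi_i/b)\le e^2(2\Lambda b)^{2\Lambda}.$$
Here we used $x^{2\Lambda}\le(2\Lambda)!\cosh x$, symmetry, and $\cosh x\le1+x^2$ on $[-1,1]$. The first claim follows from $e^2(0.08)^{2\Lambda}\le e^{-\Lambda}$.

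For the second claim, write $\operatorname{cl}$ as a Fourier integral. Its transform decays faster than any power, and $\|e^{\mathrm isX}-e^{\mathrm isX'}\|\le|s|\,\|X-X'\|$. ∎

The next lemma is a variant of the Fourier approximations of van Apeldoorn et al. (2020).

**Lemma 15 (Exponential from phases).** *There is a finitely supported $c:[-\Lambda,\Lambda]\to\mathbb C$ with $|c(s)|=|c(-s)|$ and $\Gamma:=\sum_s|c(s)|=O(\log\Lambda)$, such that*
$$\Big|\sum_sc(s)e^{\mathrm isz}-e^z\Big|\le\zeta\qquad\text{for all }z\in[-1/\eta,0].$$

*Proof.* Let $g$ be Gaussian with mean $1$ and variance $1/\Lambda$, and put $\varphi(z)=e^z\Pr(g\ge z)$. For $z\le0$ we have $|\varphi(z)-e^z|\le e^{-\Lambda/2}$. The Fourier transform of $\varphi$ is $\mathbb Ee^{(1-\mathrm is)g}/(1-\mathrm is)$, whose modulus is
$$e^{1+(1-s^2)/(2\Lambda)}\big/\sqrt{1+s^2}.$$
This modulus is even. Its integral is $O(\log\Lambda)$ over $|s|\le\Lambda$ and $O(e^{-\Lambda/2})$ over $|s|>\Lambda$. Truncate the inversion integral at $\pm\Lambda$, and replace it by a sufficiently fine symmetric Riemann sum. ∎

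## Appendix B: Full Proofs

### B.1 State Preparation and Energy Estimates

**Lemma 16 (Level state).** *Suppose $\|h_i\|\le1$ and $\mu_i\le0$ for all $i$. With $O(\Lambda^2N^{1/4}/\eta)$ queries one can produce, up to $o(1)$ in trace distance, a random set $J$ and the state $\bigotimes_{i\in J}|\nu_i\rangle$. Each fixed index belongs to $J$ with probability $1-o(1)$.*

*Proof.* With $c$ from Lemma 15, define the unit vectors
$$|\chi\rangle=\sum_s\sqrt{|c(s)|/\Gamma}\,|s\rangle,\qquad|\chi'\rangle=\sum_s\sqrt{|c(s)|/\Gamma}\,e^{-\mathrm i\arg c(s)}|s\rangle.$$
Let $|*\rangle$ be an extra basis state. For each candidate, independently prepare the normalization of
$$|0\rangle|*\rangle+\Gamma\sqrt{\rho/m}\sum_{t=1}^m|t\rangle|\chi\rangle.$$
On a basis state $|t\rangle|s\rangle$ of candidate $i$, put $\xi_i=r\alpha ts/2$, with $\xi_i=0$ when $t=0$.

Suppose first that we can apply the joint phase $\exp(\mathrm i\sum_i\xi_i\mu_i)$ exactly. For each candidate, then measure whether its second register is $|*\rangle$ when $t=0$ and $|\chi'\rangle$ when $t\ge1$. This is a single two-outcome measurement, controlled on $t$. It succeeds with probability at least $1/(1+\rho\Gamma^2)=1-o(1)$. On success, a known unitary resets the second register and leaves a state proportional to
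$$|0\rangle+\sqrt{\rho/m}\sum_{t=1}^m\Big(\sum_sc(s)e^{\mathrm is\,r\alpha t\mu_i/2}\Big)|t\rangle.$$
By (8) and Lemma 15, this state is within $2\zeta$ of $|\nu_i\rangle$. The candidates remain in a product state, so the total error is at most $2N\zeta$.

It remains to apply the joint phase. In the initial product state, the $\xi_i$ are independent and symmetric. They satisfy $|\xi_i|\le\Lambda/\eta$ and $\Pr(\xi_i\ne0)\le\rho\Gamma^2\le1/\sqrt N$. Put $D=100\Lambda^2N^{1/4}/\eta$. Then Lemma 14 applies to $Y=\sum_i\xi_ih_i/D$.

Use Lemma 1 to apply $\exp(\mathrm iD\langle\Psi|\operatorname{cl}(Y)|\Psi\rangle)$ to error $\zeta$, with $O(D)$ queries. Since $|e^{\mathrm ia}-e^{\mathrm ia'}|^2\le2|a-a'|$, clipping changes the state by at most $(2De^{-\Lambda})^{1/2}=o(1)$. ∎

Now fix $J$ and $\theta^0$. Write $\Phi=|\Psi\rangle^{\otimes r}$ and $W_\theta=\langle\Phi,w_\theta\Phi\rangle=\pi(\theta)Z_\theta^r$. Let $\Pi$ project onto the space of vectors
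$$v_F=\sum_\theta F(\theta)\,|\theta\rangle\otimes w_\theta^{1/2}\Phi=\sum_\theta F(\theta)\sqrt{W_\theta}\,|\theta\rangle|\Psi_\theta\rangle^{\otimes r},$$
where $F$ is any complex function of $\theta$.

**Lemma 17 (Energy estimates).**

*(a) $H$ has the form required by Lemma 2.*

*(b) $B\Pi=0$, $\|A_i\|\le2$, $A_i\preceq6H$, and $I-\Pi\preceq6rH$.*

*(c) There are edge weights $c_{\theta\theta'}$ such that*
$$\langle v_F,A_iv_F\rangle=\sum_{i\text{-edges}}c_{\theta\theta'}|F(\theta)-F(\theta')|^2+\sum_{\theta:\,\theta_i=m}W_\theta|F(\theta)|^2. \tag{9}$$
*They satisfy $c_{\theta\theta'}\le\min\{W_\theta,W_{\theta'}\}$ and $1/c_{\theta\theta'}\le1/W_\theta+C_2/W_{\theta'}$ for an absolute constant $C_2$.*

*Proof.* (a) Toss a fair coin coherently. On heads, apply a unitary dilation of the known measurement with accepting operator $A(I+A)^{-1}$. On tails, choose $j$ in uniform superposition. Apply to register $j$ a dilation of the contraction $(2L_\theta)^{-1/2}$, followed by $\mathcal O^\dagger$. Accept if the dilation succeeded and register $j$ is not $|0\rangle$. The overall accepting operator is $H$.

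(b) Put $Q=I-|\Psi\rangle\langle\Psi|$. The bracketed operator in (6) has kernel spanned by $|\Psi_\theta\rangle$. Its non-zero eigenvalues are those of $Q(2L_\theta)^{-1}Q\succeq Q/3$. Hence $B\Pi=0$ and $B\succeq(I-\Pi)/(3r)$.

Group the terms of $A_i$ by the parity of their lower level, counting the top-level penalty as a term at level $m$. Terms in one group act on disjoint blocks, so $A_i$ is a sum of two projectors. Lemma 13 then gives $A_i\preceq3A(I+A)^{-1}\preceq6H$.

(c) Fix an edge, and mark quantities at $\theta'$ by primes. The value $\langle v_F,A_{\theta\theta'}v_F\rangle$ is a squared distance to a subspace. It equals $c\,|F(\theta)-F(\theta')|^2$, where
$$c=\min_u\Big(\|w^{1/2}(\Phi-u)\|^2+\|w'^{1/2}u\|^2\Big).$$
The choices $u=0$ and $u=\Phi$ give the upper bound on $c$. For the lower bound, write $W=\langle w\Phi,\Phi-u\rangle+\langle w\Phi,u\rangle$ and apply Cauchy–Schwarz:
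$$W^2\le c\,\big(W+\langle\Phi,ww'^{-1}w\Phi\rangle\big). \tag{10}$$

Lemma 14 gives $\|L-L'\|\le C_1\alpha$. Also
$$LL'^{-1}L=2L-L'+(L-L')L'^{-1}(L-L').$$
Since $Z,Z'\in[\frac12,\frac32]$ and $2Z-Z'\le Z^2/Z'$, we obtain
$$\langle\Psi|LL'^{-1}L|\Psi\rangle\le\frac{Z^2}{Z'}\,(1+12C_1^2\alpha^2).$$
Take the $r$-th power and use $r\alpha^2\le2$. This gives $\langle\Phi,ww'^{-1}w\Phi\rangle\le C_2W^2/W'$ with $C_2=e^{24C_1^2}$. Substituting in (10) finishes the proof. ∎

### B.2 Upper Bound

**Proof of Lemma 4.**

*The copy test.* Prepare $\lceil1/\eta^2\rceil$ copies of $|\Psi\rangle$. Let $E_i$ be the spectral projector onto values greater than $-\Lambda\eta/2$ of the average of $h_i$ over the copies. Put $S=\Lambda\sum_iE_i$, and perform the measurement whose YES operator is $S(I+S)^{-1}$.

By Hoeffding's inequality, $E_i$ accepts with probability at least $1-e^{-\Lambda}$ if $\mu_i\ge-\eta$, and at most $e^{-\Lambda}$ if $\mu_i\le-\Lambda\eta$. By Lemma 13, the test is correct with probability $1-o(1)$.

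Assume from now on that Step 1 does not return. Steps 2–5 cost $O(\Lambda^2N^{1/4}/\eta+r+n)$ queries, which is within the claimed bound. Up to an $o(1)$ error, we may assume that, given $J$, the sample $\theta^0$ has law $\nu$ and the second copy is exactly $\sum_\theta\sqrt{\nu(\theta)}|\theta\rangle$.

*Typical levels.* Put
$$y_\theta=\langle\Psi|Y_\theta|\Psi\rangle=\alpha\sum_i(\theta_i-\theta_i^0)\mu_i.$$
Call $\theta$ *good* if $|Z_\theta-1-y_\theta|\le\zeta$. Call it *very good* if every point that differs from it in at most one coordinate is good.

Let $\theta$ and $\theta^0$ be independent with law $\nu$. We have $\nu_i(t)\le\pi(t)e^{r\alpha t\mu_i}$, and in particular $\Pr(\theta_i\ne0)\le\rho$. By (8), the variables $\alpha(\theta_i-\theta_i^0)$ satisfy the hypotheses of Lemma 14. If one $\theta_i$ is replaced by a fixed level, we condition on $\theta_i^0$ and treat that term as $Y_0$. Markov's inequality and a union bound show that $\theta$ is very good except with probability $N(m+1)\zeta^3$.

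Using $x^2e^{-x}\le1$ for $x\ge0$, we also have
$$\mathbb E[ry_\theta^2]\le2r\sum_i\frac\rho m\sum_{t=1}^m(\alpha t\mu_i)^2e^{-r\alpha t|\mu_i|}\le\frac{2\rho N}r\le\frac2{\Lambda^3}.$$
By Markov's inequality again, with probability $1-o(1)$ the sample $\theta^0$ satisfies
$$\nu(\text{not very good})\le\zeta,\qquad\sum_{\theta\text{ good}}\nu(\theta)\,r(Z_\theta-1)^2\le\frac2\Lambda+2r\zeta^2=o(1). \tag{11}$$
Fix such a $\theta^0$.

*The data registers.* For each register, apply $\mathcal O$ and then a dilation of $L_\theta^{1/2}/2$. The success amplitude is $\sqrt{Z_\theta}/2$. One round of amplitude amplification raises it to
$$\sqrt{Z_\theta}\,(3-Z_\theta)/2\ \ge\ 1-(Z_\theta-1)^2.$$
This uses three queries per register. By (11), Step 4 produces a state within $o(1)$ of
$$v_0=\sum_\theta\sqrt{\nu(\theta)}\,|\theta\rangle|\Psi_\theta\rangle^{\otimes r}.$$

*NO instances.* By (3), there is a constant $\kappa>0$ with $\pi(\theta)e^{ry_\theta}=\kappa\,\nu(\theta)$ for all $\theta$. For $|u|\le\frac12$ we have $u-u^2\le\ln(1+u)\le u$. Hence every good $\theta$ satisfies
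$$e^{-r\zeta-r(Z_\theta-1)^2}\le\frac{W_\theta}{\kappa\,\nu(\theta)}\le e^{r\zeta}. \tag{12}$$
Let $F=\kappa^{-1/2}$ on good points and $F=0$ elsewhere. By (11) and (12), $\|v_F\|\le1+o(1)$ and $\langle v_0,v_F\rangle\ge1-o(1)$. Thus $\|v_F-v_0\|=o(1)$.

An edge contributes to (9) only if exactly one endpoint is good, and that endpoint is then not very good. Each point lies on at most $2N$ edges. On a NO instance, (8) also gives $\nu_i(m)\le e^{-\Lambda}$ for every $i$. Since $Bv_F=0$,
$$\langle v_F,Hv_F\rangle\le\langle v_F,Av_F\rangle\le e^{r\zeta}\big(2N\zeta+Ne^{-\Lambda}\big)=o(1)/n^2.$$
So $v_0$ has weight $o(1)$ on eigenvalues above $1/(4n^2)$. The test answers NO with probability at least $0.99-o(1)$.

*YES instances.* Fix $i$ with $\mu_i\ge-\eta$. It lies in $J$ with probability $1-o(1)$. Let $G$ project onto the very good points $\theta$ with $\theta_i=0$. Then $\|v_0-G\Pi v_0\|^2\le\rho+\zeta=o(1)$.

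For such a point $\theta$, let $\theta(t)$ be the point with $\theta_i$ replaced by $t$. All these points are good, so
$$Z_{\theta(t)}\ge Z_\theta-\alpha m\eta-2\zeta\ge Z_\theta-3/r.$$
Since $Z_\theta\ge\frac12$, it follows that $W_{\theta(t)}\ge e^{-7}(\rho/m)W_\theta$ for $0\le t\le m$. By Lemma 17(c),
$$\sum_{t<m}\frac1{c_{\theta(t)\theta(t+1)}}+\frac1{W_{\theta(m)}}=O\Big(\frac{m^2}{\rho W_\theta}\Big).$$

For any $F$, write $F(\theta)=\sum_{t<m}\big(F(\theta(t))-F(\theta(t+1))\big)+F(\theta(m))$ and apply Cauchy–Schwarz. Different starting points give disjoint paths. Summing over them and using (9) yields
$$\|Gv_F\|^2\le O(m^2/\rho)\,\langle v_F,A_iv_F\rangle.$$
For an arbitrary vector $v$, Lemma 17(b) now gives
$$\|G\Pi v\|\le O\Big(\frac m{\sqrt\rho}\Big)\Big(\|A_i^{1/2}v\|+\sqrt2\,\|(I-\Pi)v\|\Big)\le O\Big(\frac{m\sqrt r}{\sqrt\rho}\Big)\|H^{1/2}v\|.$$

By (2) and (8), $m\sqrt{r/\rho}=O(n/\sqrt\Lambda)$. Every unit vector $v$ in the spectral subspace $H\le1/n^2$ therefore has $\|G\Pi v\|=o(1)$, and hence $|\langle v_0,v\rangle|=o(1)$. The test answers YES with probability at least $0.99-o(1)$.

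Choosing $C_0$ large enough completes the proof. ∎

**Proof of Theorem 5.** Every call has $\eta\ge\epsilon'/(2\Lambda)$. The requirement $\Lambda\ge C_0\ln(N/\eta)$ therefore holds when $C$ is large.

Suppose all majority votes are correct, and let $\mu'$ be the largest mean in the half under consideration. We claim that $U-\Delta\le\mu'\le U$ throughout Step 2. This holds initially, and it guarantees the promise of the test. An answer NO implies $\mu'<U-\eta$, and an answer YES implies $\mu'>U-\Delta/2$. So both updates preserve the claim.

At most $2\Lambda$ NO answers occur for each value of $\Delta$. The final $U$ lies in $[\mu',\mu'+\epsilon']$, so each halving of the candidate set loses at most $\epsilon'$. This gives both accuracy claims.

There are $O(\Lambda^3)$ votes, and we abort if this number is exceeded. Using $O(\log(\Lambda/\delta))$ repetitions per vote makes all of them correct with probability at least $1-\delta$. Lemma 4 gives the query bound. ∎

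### B.3 Lower Bound

Notation in this subsection is local. Consider a table $z\in\{\pm1\}^{L\times N}$, accessed by *row queries*
$$|j,S\rangle\mapsto\Big(\prod_{i\in S}z_{ji}\Big)|j,S\rangle,\qquad j\in[L],\ S\subseteq[N].$$
Up to Hadamard gates, a row query adds the whole row $z_j$ bitwise to a register. Controlled queries are simulated with $S=\emptyset$. Under $\mathbb P_0$ the table is uniform. Under $\mathbb P_i$ its rows are independent with law $P_i$.

**Lemma 18 (Indistinguishability).** *There is an absolute constant $c>0$ with the following property. Let $0<\beta\le c$, put $\ell=12\ln(1/\beta)$, and suppose*
$$1\le T\le c\min\Big\{\frac{N^{1/4}}{\beta\sqrt\ell},\ \frac1{\beta^2\ell}\Big\}. \tag{13}$$
*For every $L,N\ge1$ and every algorithm with $T$ row queries, at least $N/2$ indices $i$ satisfy*
$$\sqrt{\mathbb P_i(\mathcal E)}\le\sqrt{e\,\mathbb P_0(\mathcal E)}+\tfrac1{10}$$
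*for all events $\mathcal E$ determined by the output.*

*Proof.* **Recording the queries.** Defer all measurements, and expand the state as a function of $z$ in the Fourier basis. Each row then carries a label $S_j\subseteq[N]$, initially empty. A query $|j,S\rangle$ replaces $S_j$ by the symmetric difference $S_j\triangle S$.

Let $\psi_1,\dots,\psi_{2T}$ be the states just before and just after each query. Let $\Pi^{(i)}$ project onto the event that the addressed row has label exactly $\{i\}$. These projectors are mutually orthogonal. Hence at least $N/2$ indices satisfy
$$\Sigma:=\sum_{s=1}^{2T}\|\Pi^{(i)}\psi_s\|^2\le4T/N.$$
Fix such an $i$ and write $\Pi=\Pi^{(i)}$.

Undo the Fourier transform in column $i$ only. A state becomes a vector-valued function $\phi(x)$ of that column $x\in\{\pm1\}^L$, and the labels $S_j\setminus\{i\}$ remain as registers. Let $\|\phi\|$ and $\|\phi\|_\beta$ be its $L_2$ norms when the entries of $x$ are independent with mean $0$ and mean $\beta$. These norms compute probabilities under $\mathbb P_0$ and $\mathbb P_i$, respectively. The algorithm's gates and the query $Q$ are unitary for each $x$, so they preserve both norms.

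Call row $j$ *blank* if $S_j\setminus\{i\}$ is empty, and let $b_j$ be the corresponding projector. Let $\partial_j$ extract the coefficient of $x_j$. For the addressed row, define
$$b=\sum_j|j\rangle\langle j|\,b_j,\qquad\hat x=\sum_j|j\rangle\langle j|\,x_j,\qquad a=\sum_j|j\rangle\langle j|\,b_j\partial_j.$$
Then $\Pi=\hat xa$ and $a^2=0$. Define the *evidence*, with and without the addressed row, by
$$X=\sum_j(1-b_j)x_j,\qquad X'=X-(1-b)\hat x.$$
The operator $X$ commutes with the gates and with $\Pi$, because $\Pi$ vanishes where the addressed row is not blank. The operator $X'$ commutes with $Q$, $\Pi$, $b$ and $\hat x$. Finally, $\hat x$ commutes with $Q$.

**Damping changes little.** Put $\gamma=80\ell\beta^2T$. By (13), $\gamma\le\frac12$ when $c$ is small. Define a *damped run* by inserting $R=I-\gamma\Pi$ before and after every query. Let $\phi_s$ be the state entering the $s$-th copy of $R$. Write $\phi_{\rm out}$ and $\psi_{\rm out}$ for the final damped and undamped states.

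Since $2\operatorname{Re}\langle\Pi(\phi_s-\psi_s),\Pi\phi_s\rangle\ge\|\Pi\phi_s\|^2-\|\Pi\psi_s\|^2$, we have
$$\|R\phi_s-\psi_s\|^2\le\|\phi_s-\psi_s\|^2+\gamma\|\Pi\psi_s\|^2-\tfrac\gamma2\|\Pi\phi_s\|^2.$$
All other steps are unitary. Summing over $s$ gives
$$\|\phi_{\rm out}-\psi_{\rm out}\|^2\le\gamma\Sigma,\qquad\sum_s\|\Pi\phi_s\|^2\le2\Sigma. \tag{14}$$

**The damped evidence is sub-Gaussian.** We claim that, for $0\le p\le\frac12$, each of the states $\phi_s$ and $\phi_{\rm out}$ satisfies
$$\|e^{pX}\phi\|^2\le4\exp(40p^2T/\gamma). \tag{15}$$
Consider one block $\phi\mapsto RQR\phi$, and put $v=e^{pX'}R\phi$. Define
$$q(v)=\|e^{p(1-b)\hat x}v\|^2=\|v\|^2+(\cosh2p-1)\|(1-b)v\|^2+\sinh(2p)\big(\langle v,\hat xv\rangle-\langle v,b\hat xv\rangle\big).$$
Then $q(v)=\|e^{pX}R\phi\|^2$ and $q(Qv)=\|e^{pX}QR\phi\|^2$.

Multiplication by $\hat x$ exchanges the parts that are even and odd in the addressed entry. Therefore $|\langle v,b\hat xv\rangle|\le2\|v\|\,\|\Pi v\|$, and the same holds for $Qv$. The query preserves $\|v\|$ and $\langle v,\hat xv\rangle$, so
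$$q(Qv)-q(v)\le(\cosh2p-1)\|v\|^2+2\sinh(2p)\,\|v\|\big(\|\Pi v\|+\|\Pi Qv\|\big).$$

Since $\Pi e^{pX}=\Pi e^{pX'}$, the two copies of $R$ decrease the squared weighted norm by at least $\gamma\|\Pi v\|^2$ and $\gamma\|\Pi Qv\|^2$. Completing the squares, the net increase over the block is at most
$$\Big(\cosh2p-1+\frac{2\sinh^22p}\gamma\Big)\|v\|^2\le\frac{40p^2}\gamma\,\|e^{pX}\phi\|^2,$$
where we used $\|v\|^2\le e^{2p}\|e^{pX}\phi\|^2$.

Initially every row is blank, so the weighted norm is one. This proves (15) between blocks, without the factor $4$. That factor covers the state just before the second $R$, because $R\succeq I/2$ commutes with $X$.

Write $\|\phi\|_X=\|e^{\beta X/2}\phi\|$. For real $u$ we have $e^u\le e+e^{-\ell}e^{(\ell+1)u}$. Apply (15) with $p=(\ell+1)\beta/2$, which is at most $\frac12$ when $c$ is small. The exponent in (15) is then at most $\ell/2$. For each of these states, and every projector $E$ that commutes with $X$, we obtain
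$$\|E\phi\|_X\le\sqrt e\,\|E\phi\|+2e^{-\ell/4}=\sqrt e\,\|E\phi\|+2\beta^3. \tag{16}$$

**Changing the measure.** Let $G=\prod_j(I-\beta b_j\partial_j)$. This operator replaces $x_j$ by $x_j-\beta$ on blank rows. For every $\phi$,
$$\|G\phi\|_\beta\le\|\phi\|_X. \tag{17}$$
To see this, fix the set of blank rows and expand $\phi$ in monomials in their entries. Under the biased law, the shifted monomials are orthogonal and have norm at most one. The remaining entries have density $\prod_j(1+\beta x_j)\le e^{\beta X}$ relative to the uniform law. Components with different blank sets are orthogonal, which gives (17).

We compare the undamped state with $G$ applied to the damped state, in the norm $\|\cdot\|_\beta$. They agree initially, and the gates commute with $G$. By (17), the $s$-th damping adds an error of at most $\gamma\|\Pi\phi_s\|_X$.

For a query, write $G=G'(I-\beta a)$, where $G'$ acts on the rows not addressed and commutes with $Q$. Since $a^2=0$, we have $G=G'-\beta Ga$. Hence
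$$QG-GQ=\beta(GaQ-QGa).$$
By (17) and $a=\hat x\Pi$, a query applied to $\phi$ adds an error of at most $\beta(\|\Pi\phi\|_X+\|\Pi Q\phi\|_X)$. Add all errors, and use (14), (16) and Cauchy–Schwarz:
$$\|\psi_{\rm out}-G\phi_{\rm out}\|_\beta\le(\gamma+\beta)\sum_s\|\Pi\phi_s\|_X\le(\gamma+\beta)\Big(\frac{7T}{\sqrt N}+4T\beta^3\Big).$$

The projector of $\mathcal E$ commutes with $G$ and $X$. Combining the last display with (14), (16) and (17) gives
$$\sqrt{\mathbb P_i(\mathcal E)}\le\sqrt{e\,\mathbb P_0(\mathcal E)}+\sqrt{e\gamma\Sigma}+2\beta^3+(\gamma+\beta)\Big(\frac{7T}{\sqrt N}+4T\beta^3\Big).$$
By (13), $\gamma T/\sqrt N\le80c^2$, $\gamma\Sigma\le320c^2$, $\beta T/\sqrt N\le c$ and $T\beta^3\le c$. The error terms sum to $O(c)$, which is below $1/10$ for small $c$. ∎

**Proof of Theorem 6.** Suppose an algorithm succeeds with $T$ queries, where $T$ satisfies (13). Let $\mathcal O_z$ prepare a uniform row index and then read that row:
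$$\mathcal O_z|0\rangle=L^{-1/2}\sum_j|z_j\rangle|j\rangle.$$
This is a sampling oracle for the empirical law of the rows, and each use costs one row query.

Take $L$ large. Under $\mathbb P_i$, with probability at least $0.99$, this state is within $1/(100T)$ of a state of the form (1) for $P_i$. Composing with the rotation between the two states gives an exact sampling oracle for $P_i$ within $1/(100T)$ of $\mathcal O_z$. So the algorithm, run on $\mathcal O_z$, outputs $i$ with $\mathbb P_i$-probability at least $2/3-0.02$.

Among the indices supplied by Lemma 18, some $i$ is output with $\mathbb P_0$-probability at most $2/N$. Its $\mathbb P_i$-probability is then at most $(\sqrt{2e/100}+0.1)^2<0.12$. This is a contradiction. Adjusting $c$ gives the stated bound. ∎

### B.4 Regression and Optimization

**Proof of Corollary 8.** For the upper bound, apply Theorem 5 to $h_f(x,y)=1-(f(x)-y)^2/4$ with accuracy $\epsilon/4$.

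For the lower bounds, take $\omega\sim P_i$ and an independent uniform sign $y$, and put $x=y\omega$. One query to a sampling oracle for $P_i$ implements a sampling oracle for $(x,y)$. The input $x$ is uniform on $\{\pm1\}^N$, and $\mathbb E[y\mid x]=\beta x_i$.

For (1), take $f_j(x)=x_j$ and $\beta=\epsilon$. Every $j\ne i$ has excess risk $2\epsilon$. For (2), take $f_j(x)=\beta x_j$ and $\beta=2\epsilon$. Distinct functions are $2\sqrt2\,\epsilon$ apart in $L_2$. In both cases a solution identifies $i$, so Theorem 6 applies. ∎

**Proof of Corollary 10.** For the upper bound, apply Theorem 5 with accuracy $\epsilon/2$ to an $\epsilon/2$-grid, which has $O(\epsilon^{-d})$ points.

For the lower bound, put $\beta=4\epsilon$. Choose $N=\lfloor1/(2\beta)\rfloor^d$ cubes of side $2\beta$ with disjoint interiors. Let $\varphi_j$ be the tent function of height one on cube $j$, and set
$$F(x,\omega)=\tfrac12+\tfrac12\sum_j\omega_j\varphi_j(x).$$
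Under $P_i$, the objective is $\frac12+\frac\beta2\varphi_i$. It is $1$-Lipschitz, and every $\epsilon$-maximizer lies in the interior of cube $i$. Theorem 6 gives the claim. ∎

### B.5 Regret Analysis

**Proof of Theorem 11.**

*Upper bound.* Run phases $j=1,\dots,\lceil\log_2T\rceil$ with $\epsilon_j=2^{-j}$. Each group starts with an arbitrary incumbent action. In phase $j$, run Q-DAW on each surviving group with accuracy $\epsilon_j$ and failure probability $1/(2T^2)$, while playing that group's incumbent. If $M=1$, duplicate the single candidate. Replace each incumbent by the output of Q-DAW. Then drop every group whose estimate is more than $2\epsilon_j$ below the largest one. After the last phase, play any surviving incumbent.

At most $T$ calls are started, so failures contribute at most $1$ to the expected regret. If all calls succeed, an optimal group always survives, and every incumbent surviving phase $j$ has gap at most $5\epsilon_j$. Phase $j$ therefore contributes at most
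$$10\epsilon_j\min\Big\{T,\ \tilde O\big(K\min\{M^{1/4}/\epsilon_j,\ \epsilon_j^{-2}\}\big)\Big\}=\tilde O\big(\min\{KM^{1/4},\sqrt{KT}\}\big).$$
The rounds after the last phase contribute $O(1)$.

*Lower bound.* Give each group the oracle $\mathcal O_z$ of an independent table with $M$ columns, with rewards $(1+z_{ji})/2$. When all tables are uniform, some group is played at most $T/K$ times in expectation. Fix that group and put
$$n=\min\{T,\lceil200T/K\rceil\},\qquad\beta=\frac{c'}{\ln(2T)}\min\Big\{\frac{KM^{1/4}}T,\sqrt{\frac KT}\Big\}.$$
For a small absolute constant $c'$, Lemma 18 applies with $n$ queries and $M$ columns.

Simulate the policy, generating the other tables internally. Stop early if the fixed group is about to be played for the $(n+1)$-th time. The simulation makes at most $n$ row queries, and under $\mathbb P_0$ it stops early with probability at most $1/200$.

Let $\mathcal E_i$ be the event that the simulation stops early or plays action $i$ of this group more than $T/2$ times. The latter events are disjoint, and their total $\mathbb P_0$-probability is at most $2/K$. Some index supplied by Lemma 18 therefore has
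$$\mathbb P_0(\mathcal E_i)\le\frac1{200}+\frac4{KM}\le\frac1{40},\qquad\text{and hence}\qquad\mathbb P_i(\mathcal E_i)\le0.14.$$

For long tables, with probability at least $0.99$, all empirical column means are within $\beta/8$ of their expectations. Every action other than $i$ then has gap at least $3\beta/8$. The regret averaged over the tables is thus at least $0.85\cdot(T/2)\cdot(3\beta/8)\ge\beta T/8$. Some fixed choice of tables attains at least this average, which proves the lower bound. ∎
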